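# Limit Cycles and Chaos in Intermittent Control with Small Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-driven intermittent control of a linear system without noise or delay is analysed for small non-zero model error. If the poles that are not stable are real, positive and distinct, and the error is generic, almost every solution converges to the predicted limit cycle. If they form one complex pair and an explicit expansion condition holds, the intermittent intervals are chaotic for every sufficiently small error. This condition is generic at the onset of oscillatory instability, unless the threshold is circular in modal coordinates.

## 1 Introduction

An event-driven intermittent controller applies a control trajectory computed from an internal model, and recomputes it when a prediction error reaches a threshold (Gawthrop and Wang, 2009). Such controllers serve as models of human balance (Gawthrop et al., 2011; Loram et al., 2022). Related schemes are used in networked control (Lunze and Lehmann, 2010; Garcia and Antsaklis, 2013).

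An exact model of an unstable system gives homoclinic orbits (Gawthrop et al., 2014). For an inexact model, Gawthrop (2017) predicts a limit cycle whose interval $\Delta_{crit}$ is the one at which the corresponding clock-driven loop loses stability. That paper leaves open whether the cycle is stable and whether the intervals always converge to $\Delta_{crit}$. Behind this lies a wider question: can the event mechanism produce irregular behaviour without noise?

This paper shows that, for small model error, the answer depends on the type of instability. The system may have any order and any number of inputs and outputs, and the controller includes an observer.

1. **Real poles.** Suppose that the model has no poles on the imaginary axis and that its unstable poles are real and distinct. For generic small errors, including gain errors, every infinite sequence of intervals converges. For almost every initial state the limit is $\Delta_{crit}$, and the predicted cycle is exponentially stable (Theorem 1).
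2. **One complex pair.** Under an explicit expansion condition, the intervals are chaotic for every sufficiently small non-zero error. Any proposed list of $N$ intervals is accurate for only an exponentially small fraction of states, and almost no solution has asymptotically periodic intervals (Theorem 2).
3. **Occurrence of chaos.** With a non-circular threshold, the condition holds for generic errors as the pair crosses the imaginary axis. With a scalar event signal and poles $\sigma\pm\mathrm j\omega$ satisfying $\omega/\sigma\ge2.11$, it holds for an open cone of errors, whichever stabilising gains are chosen (Theorem 3).

The closest work on inter-event times concerns exactly known systems with a zero-order hold and scale-invariant triggering. Postoyan et al. (2023) and Rajan and Tallapragada (2022) study convergence in two dimensions. Gleizer and Mazo (2023) study periodic patterns in any dimension, exhibit chaos in examples and bound its entropy from above. In comparison, Theorem 1 is global in any dimension, and Theorem 2 bounds complexity from below for Lebesgue-typical solutions.

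Chaos has been proved for particular circuits with impulsive switches (Mitsubori and Saito, 1997) and for quantised clock-driven control (Haller and Stépán, 1996). Milton et al. (2018) apply the latter mechanism to balance. The proofs below borrow three classical ideas: return maps near a homoclinic orbit (Shilnikov, 1965), two-sided estimates in a singular limit (Aubry and Abramovici, 1990), and stretching near grazing (Nordmark, 1991). Chaos without periodic windows is called *robust* by Banerjee et al. (1998).

§ 2 defines the controller and § 3 reduces its error equations to one sensitivity matrix. § 4 treats real poles and § 5 treats complex poles. § 6 contains examples and § 7 discusses the scope of the results.

## 2 Background

This section fixes the notation. The controller is that of Gawthrop (2017).

### 2.1 Intermittent Control

The actual system has $n$ states and is

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad (A,B,C)=(\hat A,\hat B,\hat C)-\rho(\tilde A,\tilde B,\tilde C).\tag{2.1}$$

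Here $(\hat A,\hat B,\hat C)$ is the model, $(\tilde A,\tilde B,\tilde C)$ is the *error direction* and $\rho$ is real. The direction $(0,\hat B,0)$ is a *gain error*.

Given gains $k$ and $L$, put $A_c=\hat A-\hat Bk$ and $A_o=\hat A-L\hat C$. The observer and system-matched hold are

$$\dot x_o=\hat Ax_o+\hat Bu+L(y-\hat Cx_o),\qquad \dot x_h=A_cx_h,\qquad u=-kx_h.\tag{2.2}$$

At each event time $t_i$, starting with $t_0=0$, the hold state $x_h$ is reset to $x_o$. Write $d=x_o-x_h$. The intermittent interval is

$$\Delta_i=t_{i+1}-t_i=\inf\{\tau\ge\Delta_{min}:\ |Hd(t_i+\tau)|\ge q\},\tag{2.3}$$

where $d$ is evaluated without any further reset. The constants $\Delta_{min}>0$ and $q>0$ are arbitrary. By scaling the states, take $q=1$.

### 2.2 The Critical Interval

Let $\xi_i\in\mathbb R^{2n}$ be the value of $(x,x_o)$ at $t_i$. At time $t_i+\tau$ in the following interval,

$$(x,x_o)=\phi(\tau)\xi_i,\qquad Hd=E(\tau)\xi_i,$$

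where $\phi$ and $E$ are analytic matrix functions with $\phi(0)=I$ and $E(0)=0$. The *event map* $P\xi_i=\phi(\Delta_i)\xi_i$ is defined when $\Delta_i<\infty$. It is odd and Borel measurable, but need not be continuous.

When $\rho=0$, $\phi(\tau)$ is block triangular in the coordinates $(x,x-x_o)$, with diagonal blocks $e^{A_c\tau}$ and $e^{A_o\tau}$. This is the separation principle of Gawthrop and Wang (2011). For $\rho\ne0$, define

$$\Delta_{crit}=\inf\{\Delta\ge\Delta_{min}:\ \phi(\Delta)\text{ has an eigenvalue of modulus at least }1\}.$$

The predicted cycle passes through an eigenvector of $\phi(\Delta_{crit})$. Its period is $\Delta_{crit}$ if the critical eigenvalue is $1$, and $2\Delta_{crit}$ if it is $-1$.

### 2.3 Assumptions

The following are assumed throughout.

- **A1.** $A_c$ and $A_o$ are Hurwitz, and $(H,\hat A)$ is detectable.
- **A2.** $\hat A$ has $m\ge1$ eigenvalues in the closed right half-plane, all simple. The $m$ nearby eigenvalues of $A$ lie in the open right half-plane.

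The last requirement is automatic for small $\rho$ unless the model has poles on the imaginary axis.

The model, gains, error direction and $H$ are together called the *data*. From now on, $\rho$ is non-zero and sufficiently small. The symbols $K$ and $\alpha$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, are independent of $\rho$ and of the solution. "Almost every" refers to Lebesgue measure on initial states $\xi_0$.

## 3 Sensitivity error analysis

This section derives the estimates used for both types of pole. They are uniform under small changes of the data, provided that the $m$ actual poles remain unstable.

### 3.1 Error equations

Put $e_o=x-x_o$, $e_h=x-x_h$, $\tilde A_c=\tilde A-\tilde Bk$ and $\tilde A_o=\tilde A-L\tilde C$. Between events,

$$\dot e_h=Ae_h-\rho\tilde A_cx_h,\qquad \dot e_o=A_oe_o-\rho\tilde A_ox+\rho\tilde Bkx_h.\tag{3.1}$$

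**Lemma 1.** *Every solution is bounded, and $\limsup_{t\to\infty}(|x_o|+|d|+|e_o|/|\rho|)\le K$.*

*Proof.* With $\nu=L\hat Ce_o-\rho L\tilde Cx$,

$$\dot d=\hat Ad+\nu,\qquad d(t_i)=0,\qquad \dot x_o=A_cx_o+\hat Bkd+\nu.$$

Choose $G$ with $\hat A-GH$ Hurwitz. For the first $\Delta_{min}$ of an interval, integrate the equation for $d$ directly. For the remainder, use $|Hd|\le1$ and $\dot d=(\hat A-GH)d+GHd+\nu$. Together these give

$$|d(t)|\le K+K\int_0^te^{-\alpha(t-s)}|\nu(s)|\,ds.$$

Neither $x_o$ nor $e_o$ jumps. Thus, apart from additive terms depending on the initial state, the suprema over $[0,t]$ satisfy

$$\|d\|\le K(1+\|\nu\|),\qquad \|x_o\|\le K(\|d\|+\|\nu\|),$$

$$\|e_o\|+\|\nu\|\le K|\rho|(\|x_o\|+\|d\|+\|e_o\|).$$

For small $\rho$ these inequalities imply boundedness. The upper limits as $t\to\infty$ then satisfy the same inequalities without the additive terms, which gives the result. ∎

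### 3.2 Eigenstructure analysis

Write $A=V\Lambda W+V_s\Lambda_sW_s$, where $W$ and $W_s$ are the block rows of $(V\ V_s)^{-1}$. The $m\times m$ matrix $\Lambda$ contains the unstable poles in real modal form, and $\Lambda_s$ is Hurwitz. These matrices are chosen to depend smoothly on $A$. The Sylvester equations

$$\Lambda M_c-M_cA_c=W\tilde A_c,\qquad M_o\Lambda-A_oM_o=\tilde A_oV\tag{3.2}$$

have unique solutions. Define the *sensitivity matrix* $S$ and the modal threshold matrix $H_0$ by

$$S=-(WM_o+M_cV)\big|_{\rho=0},\qquad H_0=HV\big|_{\rho=0}.\tag{3.3}$$

The matrix $S$ is linear in the error direction. At $\rho=0$, $\Lambda W-WA_c=W\hat Bk$. If $G$ commutes with $\Lambda$, the direction $(0,VGW\hat B,0)$ therefore has $M_c=-GW$ and $M_o=0$. The gain error is treated in the same way, giving

$$S=G\ \text{ for }(0,VGW\hat B,0),\qquad S=I\ \text{ for }(0,\hat B,0).\tag{3.4}$$

From now on, the state at an event is expressed in the linear coordinates

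$$\xi=(\zeta,\chi),\qquad \zeta=\rho^{-1}We_o-M_cx_o,\qquad \chi=(x_o,\ \rho^{-1}W_se_o).$$

Thus $|\xi|$ is comparable to $|x_o|+|e_o|/|\rho|$, uniformly in $\rho$.

**Lemma 2.** *Put $z(\tau)=\rho e^{\Lambda\tau}\zeta$. Then*

$$\phi(\tau)\xi=T_\rho z(\tau)+R(\tau)\xi,\qquad E(\tau)\xi=H_\rho z(\tau)+\rho R_1(\tau)\xi.\tag{3.5}$$

*The matrices $R$, $R_1$ and their $\tau$-derivatives are bounded by $Ke^{-\alpha\tau}$. The matrices $T_\rho$ and $H_\rho$ are smooth in $\rho$ and the data, including at $\rho=0$. There, $H_0$ is given by (3.3) and the first $m$ rows of $T_0$ form $S$.*

*Proof.* Between events, set

$$z=We_h-\rho M_cx_h,\qquad f=\rho^{-1}W_se_h,\qquad g=\rho^{-1}e_o+M_oz.$$

Then $e_h=Vz+\rho(VM_cx_h+V_sf)$. Equations (3.1) and (3.2) give $\dot z=\Lambda z$ and

$$\dot f=\Lambda_sf-W_s\tilde A_cx_h,\qquad \dot g=A_og+(\tilde Bk-\tilde A_o)x_h-\rho\tilde A_o(VM_cx_h+V_sf).$$

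Hence $(x_h,f,g)$ obeys an autonomous block-triangular system with Hurwitz diagonal blocks $A_c,\Lambda_s,A_o$. Just after an event $e_h=e_o$, so $z=\rho\zeta$ and $|(x_h,f,g)|\le K|\xi|$. At later times,

$$d=(V+\rho M_o)z+\rho(VM_cx_h+V_sf-g),\qquad x_o=x_h+d,\qquad \rho^{-1}e_o=g-M_oz.$$

Substitution into $Hd$ and into the definition of $\xi$ gives (3.5). The coefficient of $z$ in the new $\zeta$ is $-WM_o-M_c(V+\rho M_o)$. ∎

### 3.3 The event map

Suppose that $|\xi_i|$ is bounded by a fixed constant and that $\Delta_i<\infty$. Since $|E(\tau)\xi_i|\le K|\rho|e^{K\tau}$,

$$\Delta_i\ge K^{-1}\ln(1/|\rho|)>\Delta_{min}.\tag{3.6}$$

The threshold is therefore met with equality. Put $\varepsilon=|\rho|^\beta$ for a sufficiently small fixed $\beta\in(0,1)$. Lemma 2 gives

$$z_{i+1}:=\rho e^{\Lambda\Delta_i}\zeta_i,\qquad \xi_{i+1}=T_\rho z_{i+1}+O(\varepsilon),\qquad |H_\rho z_{i+1}|=1+O(\varepsilon).\tag{3.7}$$

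In particular, $|z_{i+1}|\ge1/K$.

Let a prime denote a second such solution, and let $\delta$ denote primed minus unprimed. Subtracting the state equations and the squared threshold equations, and using the mean value theorem for $R$ and $R_1$, gives

$$\delta\xi_{i+1}=T_\rho\,\delta z_{i+1}+O(\varepsilon)(|\delta\xi_i|+|\delta\Delta_i|),\tag{3.8}$$

$$(z_{i+1}+z'_{i+1})^\top H_\rho^\top H_\rho\,\delta z_{i+1}=O(\varepsilon)(|\delta z_{i+1}|+|\delta\xi_i|+|\delta\Delta_i|).\tag{3.9}$$

By Lemma 1, there is a constant $K_0$ such that every solution with infinitely many events eventually has $|\xi_i|+|z_{i+1}|\le K_0-1$. Such a solution is called *settled* if $|\xi_i|+|z_{i+1}|\le K_0$ for all $i\ge0$.

The next lemma transfers statements about late events back to initial states.

**Lemma 3.** *The inverse image under $P$ of a null set is null. Solutions with finitely many events tend to zero, and their initial states form a null set.*

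*Proof.* Where the interval equals $\Delta_{min}$, $P$ is the matrix $\phi(\Delta_{min})$. This is invertible for small $\rho$ by § 2.2.

Elsewhere, the state and its interval lie on the hypersurface $\mathcal M=\{(\xi,\tau):|E(\tau)\xi|^2=1\}$. If $E\equiv0$, this is empty. Otherwise write $E(\tau)=\tau^rE_r+O(\tau^{r+1})$, with $r\ge1$ and $E_r\ne0$. For fixed $\rho$ and $\xi$, the Jacobian determinant of

$$(\xi,\tau)\mapsto(\phi(\tau)\xi,\ |E(\tau)\xi|^2)$$

is $2r\tau^{2r-1}|E_r\xi|^2$ plus higher powers of $\tau$. It is analytic and not identically zero, so its zero set is null. This set is invariant under scaling of $\xi$, and scaling is transverse to $\mathcal M$. It therefore meets $\mathcal M$ in a null subset of $\mathcal M$.

Off that subset, $(\xi,\tau)\mapsto\phi(\tau)\xi$ is a local diffeomorphism from $\mathcal M$ to $\mathbb R^{2n}$. The inverse image of a null set is thus null in $\mathcal M$, and its projection to $\xi$ is null.

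After a last event, boundedness of $z$ forces $\zeta=0$, and the solution then decays by Lemma 2. The set $\{\zeta=0\}$ is null, as are its successive inverse images. ∎

## 4 Limit-Cycle Stability

In this section the $m$ poles of A2 are real, with $\hat p_1>\dots>\hat p_m>0$. The actual poles give $\Lambda=\operatorname{diag}(p_1,\dots,p_m)$. Let $S_\ell$ be the leading $\ell\times\ell$ block of $S$, with $\det S_0=1$, and assume that

$$\det S_\ell\ne0\quad(1\le\ell\le m).\tag{4.1}$$

Put $s_\ell=\det S_\ell/\det S_{\ell-1}$. Each determinant is a polynomial in the error direction and equals one for a gain error. Condition (4.1) therefore holds on an open dense set of directions of full measure.

**Theorem 1.** *Assume A1, A2, real positive poles as above, and (4.1). For all sufficiently small $\rho\ne0$:*

*(a) Every solution either has finitely many events and tends to zero, or has intervals converging geometrically to one of at most $m$ values*

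$$\Delta^{(\ell)}=\frac1{\hat p_\ell}\ln\frac1{|\rho s_\ell|}+o(1)\qquad(\rho\to0).\tag{4.2}$$

*(b) $\Delta^{(1)}=\Delta_{crit}$. The matrix $\phi(\Delta_{crit})$ has the simple eigenvalue $\lambda=\operatorname{sgn}(\rho s_1)$, and its other eigenvalues lie inside the unit circle. A corresponding eigenvector $\xi_*$ is an exponentially stable fixed point of $\lambda P$.*

*(c) For almost every initial state, $\Delta_i\to\Delta_{crit}$ and $\lambda^i\xi_i$ converges to $\xi_*$ or to $-\xi_*$.*

*Proof.* Superscripts on $z$ and $\zeta$ denote components.

**Step 1: an integer that cannot increase.** For a settled solution, put $\gamma_{ij}=|\rho|e^{p_j\Delta_i}$, so that $|z_{i+1}^j|=\gamma_{ij}|\zeta_i^j|$. By (3.6), $\gamma_{ij}\ge\varepsilon^{-2}\gamma_{i,j+1}$ if $\beta$ is small enough.

Define the *level* $\ell_i$ as the largest $j$ with $\gamma_{ij}\ge\varepsilon$. It exists because $|z_{i+1}|\ge1/K$. Then $\gamma_{ij}\ge1/\varepsilon$ for $j<\ell_i$, and so

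$$\zeta_i^j=O(\varepsilon)\quad(j<\ell_i),\qquad z_{i+1}^j=O(\varepsilon)\quad(j>\ell_i).\tag{4.3}$$

Also $\zeta_i=Sz_i+O(\varepsilon)$ for $i\ge1$.

Suppose that $\ell_i>\ell_{i-1}=\ell$. Then $z_i^j=O(\varepsilon)$ for $j>\ell$, and $(Sz_i)^j=O(\varepsilon)$ for $j\le\ell$. Since $S_\ell$ is invertible, $z_i=O(\varepsilon)$, contradicting (3.7). The level is therefore non-increasing and eventually has a constant value $\ell$.

**Step 2: the state at constant level.** By (4.3), $z_i$ is then within $O(\varepsilon)$ of the line

$$(Sz)^j=0\quad(j<\ell),\qquad z^j=0\quad(j>\ell).\tag{4.4}$$

By (4.1) and Cramer's rule, $z^\ell$ is a coordinate on this line and $(Sz)^\ell=s_\ell z^\ell$ there. By (3.7), $H_0$ does not vanish on the line. Choose $z_\star$ on it with $|H_0z_\star|=1$. Then

$$z_i=\pm z_\star+O(\varepsilon),\qquad z_{i+1}^\ell=\rho e^{p_\ell\Delta_i}\big(s_\ell z_i^\ell+O(\varepsilon)\big).$$

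The sign is multiplied by $\lambda_\ell=\operatorname{sgn}(\rho s_\ell)$ at each event, and

$$|\rho s_\ell|e^{p_\ell\Delta_i}=1+O(\varepsilon).\tag{4.5}$$

Call a settled solution *locked at level $\ell$* if every $\ell_i$ equals $\ell$ and $|\zeta_0^\ell|\ge\frac12|s_\ell z_\star^\ell|$. Its *sign* is the sign of $\zeta_0^\ell$. Every solution with infinitely many events is locked from some event onwards.

**Step 3: convergence.** Take two solutions locked at the same level with the same sign. Put $D_0=|\delta\xi_0|$ and $D_i=|\delta\xi_i|+|\delta z_i|$ for $i\ge1$.

Both $z_{i+1}^\ell$ and $\zeta_i^\ell$ are bounded away from zero, and $p_\ell\Delta_i=\ln|z_{i+1}^\ell/(\rho\zeta_i^\ell)|$. Hence

$$|\delta\Delta_i|\le K(D_i+D_{i+1}).\tag{4.6}$$

For $j<\ell$, use $\zeta_i^j=\rho^{-1}e^{-p_j\Delta_i}z_{i+1}^j$. For $j>\ell$, use $z_{i+1}^j=\rho e^{p_j\Delta_i}\zeta_i^j$. In each case the scalar factor has modulus at most $\varepsilon$ at, and between, the two values of the interval. Thus

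$$\delta\zeta_i^j\ \ (j<\ell)\quad\text{and}\quad\delta z_{i+1}^j\ \ (j>\ell)\quad\text{are}\quad O(\varepsilon)(D_i+D_{i+1}).\tag{4.7}$$

Combining this with (3.8) and (3.9), for $i\ge1$ each of the $m$ quantities

$$(S\delta z_i)^j\ \ (j<\ell),\qquad \delta z_i^j\ \ (j>\ell),\qquad z_\star^\top H_0^\top H_0\,\delta z_i$$

is $O(\varepsilon)(D_{i-1}+D_i+D_{i+1})$. These linear functionals are independent: the first $m-1$ define the line (4.4), and the last equals one at $z_\star$. Using (3.8) once more and absorbing the term in $D_i$,

$$D_i\le K\varepsilon(D_{i-1}+D_{i+1})\qquad(i\ge1).$$

The finite numbers $\bar D_i=\sup_{j\ge i}D_j$ therefore satisfy $\bar D_i\le2K\varepsilon\bar D_{i-1}$. For small $\rho$ this forces $\bar D_0=D_0$, and so

$$D_i\le(2K\varepsilon)^iD_0.\tag{4.8}$$

Apply (4.8) to a locked solution and to $\lambda_\ell$ times its shift by one event. It follows that $\lambda_\ell^i\xi_i$ converges geometrically, as does $\Delta_i$ by (4.6). Applied to two different solutions, (4.8) shows that the limits depend only on the level and the sign. By oddness, the limiting interval depends only on the level. Together with (4.5) and Lemma 3, this proves (a).

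**Step 4: higher levels are exceptional.** Let $\ell\ge2$, and suppose that the initial states in Step 3 differ only in $\zeta^1$. By (4.7) and (4.8),

$$D_0=|\delta\zeta_0^1|\le K\varepsilon(D_0+D_1)\le2K\varepsilon D_0,$$

so $D_0=0$. Each line in the $\zeta^1$ direction thus contains at most two states locked at level $\ell$. By Fubini's theorem these states form a null set. Lemma 3 now shows that almost every solution eventually locks at level one. Denote the two resulting limits of $\lambda^i\xi_i$ by $\pm\xi_*$.

**Step 5: stability.** Let $\xi$ lie in a small ball about $\xi_*$, with radius independent of $\rho$. Then $|\zeta^1|\ge\frac12|s_1z_\star^1|$. While $|\rho|e^{p_1\tau}$ is below any fixed constant, Lemma 2 gives

$$E(\tau)\xi=\rho e^{p_1\tau}\zeta^1H_0\mathbf e_1+O(\varepsilon),\qquad \dot E(\tau)\xi=p_1E(\tau)\xi+O(\varepsilon),$$

where $\mathbf e_1$ is the first unit vector and $H_0\mathbf e_1\ne0$. The threshold is reached in such a range, and $|E(\tau)\xi|$ has positive derivative there whenever it exceeds $1/2$.

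Hence $P$ is continuous on the ball, the level is one, and $P\xi=\lambda\xi_*+O(\varepsilon)$. All solutions starting in the ball are therefore locked. Continuity gives $P\xi_*=\lambda\xi_*$, with interval $\Delta^{(1)}$, and (4.8) gives exponential stability.

**Step 6: the interval is critical.** Fix a large $\tau_0$. By § 2.2 and continuity, $\phi(\tau)$ has spectral radius below one on $[\Delta_{min},\tau_0]$ for small $\rho$.

On $[\tau_0,\Delta^{(1)}]$, the number $\gamma=\rho e^{p_1\tau}$ satisfies $|\gamma s_1|\le2$. The map $\Pi\xi=T_0\mathbf e_1\zeta^1$ has rank one and trace $s_1$. By Lemma 2, both

$$\phi(\tau)-\gamma\Pi\qquad\text{and}\qquad\dot\phi(\tau)-p_1\gamma\Pi$$

are $O(e^{-\alpha\tau_0}+|\rho|)$.

While $|\gamma s_1|\le1/2$, all eigenvalues of $\phi$ therefore lie inside the unit circle. Afterwards there is a simple real eigenvalue close to $\gamma s_1$, with derivative close to $p_1\gamma s_1$, and the others are close to zero. The modulus of this eigenvalue increases strictly. By Step 5, the eigenvalue equals $\lambda$ at $\Delta^{(1)}$. This proves (b) and completes (c). ∎

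## 5 Chaotic Intervals

In this section $m=2$ and the poles of A2 are $\hat p=\hat\sigma+\mathrm j\hat\omega$ and its conjugate, with $\hat\sigma\ge0$ and $\hat\omega>0$. The corresponding actual pole is $p=\sigma+\mathrm j\omega$, with $\sigma>0$.

### 5.1 The expansion condition

Identify $\mathbb R^2$ with $\mathbb C$, so that $\Lambda$ is multiplication by $p$. Let $v$ and $\psi$ be right and left eigenvectors of $\hat A$ for $\hat p$, with $\psi v=1$. At $\rho=0$,

$$Wx=\psi x,\qquad Vz=vz+\bar v\bar z,\qquad Sz=az+b\bar z$$

for some complex $a$ and $b$. The threshold curve and its *exit set* are

$$\Sigma=\{z:|H_0z|=1\},\qquad \Gamma=\{z\in\Sigma:\ |H_0e^{-\hat pt}z|\le1\text{ for all }t\ge0\}.$$

By A1, $H_0\ne0$, so $\Sigma$ is an ellipse or a pair of parallel lines. Also

$$\max_{0\le t\le\pi/\hat\omega}|H_0e^{-\hat pt}z|\ge|z|/K,\tag{5.1}$$

so $\Gamma$ is compact.

The *expansion condition with rate $\mu>1$* is that, for every $z\in\Gamma$ and unit tangent $\mathbf t$ to $\Sigma$ at $z$,

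$$Sz\ne0\qquad\text{and}\qquad \left|\operatorname{Im}\frac{S\mathbf t}{\hat p\,Sz}\right|>\mu\left|\operatorname{Im}\frac{\mathbf t}{\hat p\,z}\right|.\tag{5.2}$$

The function $\operatorname{Im}(\hat p^{-1}\log z)$ is constant on each open-loop spiral. Condition (5.2) therefore says that an event separates neighbouring spirals. It does not involve $\rho$.

### 5.2 Unpredictability

**Theorem 2.** *Assume A1, A2 with one complex pair, and (5.2). There are $\eta,K,\rho_0>0$ such that the following hold for $0<|\rho|<\rho_0$.*

*(a) There is a compact set $\mathcal B\subset\mathbb R^{2n}$ of positive volume, with $P(\mathcal B)\subset\mathcal B$, which almost every solution enters.*

*(b) For every $N\ge1$ and all real $\tau_0,\dots,\tau_{N-1}$,*

$$\operatorname{vol}\{\xi_0\in\mathcal B:\ |\Delta_i-\tau_i|\le\eta\text{ for }0\le i<N\}\le K\mu^{-N}\operatorname{vol}\mathcal B.\tag{5.3}$$

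*(c) For almost every initial state, $(\Delta_i)$ is not asymptotic to any periodic sequence.*

*The same constants serve for all data near the given data, whenever the actual pair of poles is unstable.*

Inequality (5.3) is the meaning of *chaotic* in this paper. It implies that describing $N$ intervals to accuracy $\eta$, for a fixed positive fraction of $\mathcal B$, needs at least $N\log_2\mu-O(1)$ bits.

*Proof.* In this proof, $o(1)$ denotes a quantity that is uniformly small when $\rho$ is small and the data are near the given data. In Step 2, smallness of a radius $r$ is also required.

**Step 1: a trapping set.** Choose $K_1$ so that

$$\mathcal B=\{(\zeta,\chi):\ K_1^{-1}\le|\zeta|\le K_1,\ |\chi|\le K_1\}$$

contains $T_0\Gamma$ in its interior. Every state in $\mathcal B$ has a next event, because $\zeta\ne0$.

If $\xi_i$ is in $\mathcal B$, or belongs to a settled solution, then (2.3) and (3.5) give

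$$|H_\rho e^{-pt}z_{i+1}|\le1+O(\rho)\qquad(0\le t\le\Delta_i-\Delta_{min}).$$

By (5.1), $z_{i+1}$ is bounded. By (3.6) and (3.7), all its limit points as $\rho\to0$ and the data approach the given data lie in $\Gamma$. Hence

$$\operatorname{dist}(z_{i+1},\Gamma)=o(1),\qquad \xi_{i+1}=T_0z_{i+1}+o(1)\in\mathcal B.\tag{5.4}$$

With Lemma 3, this proves (a).

**Step 2: nearby solutions separate.** By compactness, there are $\mu_1>\mu$ and $c>0$ such that, on $\Gamma$,

$$\left|\operatorname{Im}\frac{S\mathbf t}{\hat p\,Sz}\right|\ge\mu_1\left|\operatorname{Im}\frac{\mathbf t}{\hat p\,z}\right|+2c.\tag{5.5}$$

A *radial segment* of $\mathcal B$ is obtained by fixing $\chi$ and $\arg\zeta$. The claim is that, for a sufficiently small $r>0$, two solutions starting on one radial segment and satisfying

$$|\delta\zeta_0|\le r,\qquad |\delta\Delta_i|\le r,\qquad |\delta z_{i+1}|\le r\qquad(0\le i<N)\tag{5.6}$$

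have $|\delta\zeta_0|\le K\mu_1^{-N}$. Finite differences are used because $P$ may be discontinuous at grazing.

The ratios $\zeta_i'/\zeta_i$ and $z'_{i+1}/z_{i+1}$ are close to one. Their principal logarithms therefore satisfy

$$\log\frac{z'_{i+1}}{z_{i+1}}=\log\frac{\zeta_i'}{\zeta_i}+p\,\delta\Delta_i.\tag{5.7}$$

Consequently

$$\theta_i:=\operatorname{Im}\Big(\frac1p\log\frac{\zeta_i'}{\zeta_i}\Big)=\operatorname{Im}\Big(\frac1p\log\frac{z'_{i+1}}{z_{i+1}}\Big).$$

The induction hypothesis is

$$|\delta\xi_i|\le K_2|\theta_i|,\tag{5.8}$$

where $K_2$ is a large constant, fixed before $r$ and $\rho_0$. It holds at $i=0$ because $\zeta_0'/\zeta_0$ is real and $\hat\omega>0$.

Assume (5.8) for some $i<N$, and put $h=|\delta z_{i+1}|$. Then $|\theta_i|\le Kh$. Equations (5.7) and (5.8) give $|\delta\xi_i|+|\delta\Delta_i|\le KK_2h$.

Let $z\in\Gamma$ be nearest to $z_{i+1}$. By (3.9), $z^\top H_0^\top H_0\,\delta z_{i+1}=o(1)h$. The normal vector $H_0^\top H_0z$ is bounded away from zero. Thus, for a unit tangent $\mathbf t$ at $z$, and using (3.8),

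$$\delta z_{i+1}=h(\mathbf t+o(1)),\qquad \delta\xi_{i+1}=h(T_0\mathbf t+o(1)).$$

It follows that

$$\theta_i=h\Big(\operatorname{Im}\frac{\mathbf t}{\hat p\,z}+o(1)\Big),\qquad \theta_{i+1}=h\Big(\operatorname{Im}\frac{S\mathbf t}{\hat p\,Sz}+o(1)\Big).$$

By (5.5), $|\theta_{i+1}|\ge\mu_1|\theta_i|+ch$. This restores (5.8) if $K_2\ge(\|T_0\|+1)/c$. Since $\theta_N$ is bounded, $|\theta_0|\le K\mu_1^{-N}$, which proves the claim. Now fix $r$.

**Step 3: intervals leave few choices of state.** Consider the solutions counted in (5.3), assuming that there is at least one. The real-linear maps $G_i=\rho e^{p\tau_i}S$ are uniformly bounded, because $|\rho e^{p\Delta_i}|=|z_{i+1}|/|\zeta_i|$. Each solution satisfies

$$z_{i+1}=G_iz_i+O(\eta)+o(1)\qquad(1\le i<N).$$

Divide $1,\dots,N$ into blocks of length $N_0$, with a possibly shorter last block. For fixed $N_0$, take $\eta\le r/2$, $\rho_0$ and the neighbourhood of the data small. On each block, $(z_i)$ is then within $r/4$, in the maximum norm, of an exact solution of $z_{i+1}=G_iz_i$.

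The exact solutions form a two-dimensional normed space. Those needed here lie in a ball whose radius is independent of $N_0$. By comparison of areas, this ball is covered by $J$ balls of radius $r/4$, where $J$ is independent of the norm, and hence of $N_0$ and the $\tau_i$. Choose $N_0$ so that $J^{1/N_0}\le\mu_1/\mu$.

Cut a radial segment into pieces of length at most $r$. Classify the solutions by their initial piece and by one covering ball for each block. There are at most $KJ^{1+N/N_0}$ classes, and any two solutions in one class satisfy (5.6). By Step 2, the initial states on the segment have total length at most

$$KJ^{1+N/N_0}\mu_1^{-N}\le KJ\mu^{-N}.$$

Integration over $\arg\zeta$ and $\chi$ proves (b).

**Step 4: aperiodicity.** Suppose that the intervals are asymptotically periodic. Then some tail of the solution starts in $\mathcal B$, and its intervals stay within $\eta$ of a periodic sequence of rationals. There are countably many such sequences, and by (5.3) each accounts for a null set. Lemma 3 gives (c). ∎

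### 5.3 Occurrence of chaos

Since $|H_0z|^2=2|Hv|^2|z|^2+2\operatorname{Re}(v^\top H^\top Hv\,z^2)$, the curve $\Sigma$ is *non-circular* exactly when $v^\top H^\top Hv\ne0$. By A1, this always holds if $H$ has one row. In the non-circular case, $v$ can be scaled so that

$$|H_0z|^2=(\operatorname{Re}z)^2+\vartheta(\operatorname{Im}z)^2,\qquad0\le\vartheta<1.\tag{5.9}$$

When $\hat\sigma>0$, write $\kappa=\hat\omega/\hat\sigma$.

**Theorem 3.** *Fix a model with one complex pair as above, and any $k,L,H$ satisfying A1.*

*(a) Let $\hat\sigma=0$ and let $\Sigma$ be non-circular. For all error directions outside the zero set of a non-zero quadratic form, (5.2) holds with every $\mu>1$.*

*(b) Let $\hat\sigma>0$, let $H$ have one row, and let $\kappa\ln\kappa>\pi/2$, as is the case when $\kappa\ge2.11$. For each direction in a non-empty open cone, (5.2) holds with some $\mu>1$.*

By the last sentence of Theorem 2, part (a) covers a whole neighbourhood of the onset of instability on its unstable side.

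*Proof.* The pair $(a,b)$ is linear in the direction. By (3.4), every pair $(a,0)$ is attained. Some direction also has $b\ne0$. Indeed, solving (3.2) gives

$$b=-\psi(\bar{\hat p}I-A_o)^{-1}\tilde A_o\bar v-\psi\tilde A_cw,\qquad w=(\hat pI-A_c)^{-1}\bar v\ne0.$$

If this vanished for all real directions, it would vanish for all complex ones. Varying $\tilde A$ subject to $\tilde A\bar v=0$ would show that $w$ is a multiple of $\bar v$. Varying $\tilde B$ would give $kw=0$. Then $A_c\bar v=\bar{\hat p}\bar v$, contrary to A1.

(a) The spirals are circles, so (5.9) gives $\Gamma=\{\pm1\}$ and $\mathbf t=\pm\mathrm j$. The right side of (5.2) is zero. The left side is

$$\frac{2|\operatorname{Im}(a\bar b)|}{\hat\omega|a+b|^2}.$$

Thus (5.2) holds whenever $\operatorname{Im}(a\bar b)\ne0$. This quadratic form is non-zero, because $a$ can be varied freely while $b\ne0$ is fixed.

(b) Here $\vartheta=0$. By symmetry, it suffices to consider $z=1+\mathrm js\in\Gamma$ and $\mathbf t=\mathrm j$. The definition of $\Gamma$ requires $\operatorname{Re}(\hat pz)\ge0$, so $s\le1/\kappa$.

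If $s\le-\kappa$, the backward spiral reaches the ray through $-(1+\mathrm j/\kappa)$ after turning by at most $\pi/2$. Its real part there has modulus at least $\kappa e^{-\pi/(2\kappa)}>1$, which is impossible. Hence $-\kappa<s\le1/\kappa$. By compactness, $\arg z$ lies in a closed interval of length less than $\pi/2$.

For any complex $\gamma\ne0$, the first paragraph supplies a direction with $Sz=a(z+\gamma\bar z)$ and $a\ne0$. For small $\gamma$, $Sz\neq0$ and

$$\operatorname{Im}\frac{S\mathbf t}{\hat p\,Sz}=\operatorname{Im}\frac{\mathbf t}{\hat p\,z}-2\operatorname{Re}\frac{\gamma}{\hat p\,z^2}+O(|\gamma|^2).$$

The first term on the right is non-negative. The arguments of $z^2$ span less than $\pi$, so $\arg\gamma$ can be chosen to make the second term at least $|\gamma|/K$ throughout. Taking $|\gamma|$ small gives (5.2) for some $\mu>1$. The condition is open in the direction and is unchanged by scaling it. ∎

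### 5.4 Behaviour without expansion

The first result below shows that the threshold $\mu=1$ in (5.2) is sharp. The second shows that convergence can fail for any value of $\kappa$.

**Proposition 1.** *Let $\hat\sigma>0$. Suppose that $z_*\in\Sigma$ has $Sz_*\ne0$ and $|H_0e^{-\hat pt}z_*|<1$ for all $t>0$. If the inequality in (5.2), with $\mu=1$, is strictly reversed at $z_*$, then there are exponentially stable limit cycles for arbitrarily small $\rho>0$.*

*Proof.* Put $\tau_\rho=\sigma^{-1}\ln(|z_*|/|\rho Sz_*|)$. Since $\omega\tau_\rho$ is continuous and unbounded, $\rho e^{p\tau_\rho}Sz_*=z_*$ along a sequence $\rho\to0$. For these values, the event signal at $\tau_\rho+t$ is $H_\rho(e^{pt}z_*\zeta/Sz_*)+O(\rho)$.

The reversed inequality makes the spiral transverse to $\Sigma$ at $z_*$, and the other hypothesis excludes earlier crossings. By the implicit function theorem, $P$ converges in $C^1$ near $T_0z_*$ to $\xi\mapsto T_0Z(\zeta)$. Here $Z(\zeta)$ is the point of $\Sigma$ near $z_*$ on the spiral through $z_*\zeta/Sz_*$.

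The limit map fixes $T_0z_*$. Its derivative has rank at most one and trace

$$\operatorname{Im}\frac{S\mathbf t}{\hat p\,Sz_*}\Big/\operatorname{Im}\frac{\mathbf t}{\hat p\,z_*},$$

which has modulus below one. The attracting fixed point therefore persists. ∎

**Proposition 2.** *Let $\hat\sigma>0$, let $\Sigma$ be non-circular, and take a gain error. Fix $c>0$. For all sufficiently small $\rho$ with $\operatorname{dist}(\kappa\ln|\rho|,\frac\pi2\mathbb Z)\ge c$, no infinite sequence of intervals converges.*

*Proof.* Otherwise, take $\rho\to0$ along counterexamples. Discard early events so that each solution is settled and $|\Delta_i-\Delta_\infty|\le|\rho|$, where $\Delta_\infty$ is its limiting interval. Here $S=I$ and $p=\hat p$.

By (5.4), a subsequence has $\rho e^{p\Delta_\infty}\to\gamma$ and $z_1\to z$, with $\gamma^iz\in\Gamma$ for all $i\ge0$. Compactness of $\Gamma$ gives $|\gamma|=1$. A circle centred at zero meets $\Sigma$ in at most two antipodal pairs, so $\gamma^4=1$. Thus $\omega\Delta_\infty=-\kappa\ln|\rho|+o(1)$ approaches $\frac\pi2\mathbb Z$, a contradiction. ∎

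Rajan and Tallapragada (2022) use a similar count of points on a level set.

## 6 Illustrative Examples

The first two examples compare Theorem 1 with the simulations of Gawthrop (2017). The last two verify the expansion condition by hand.

**Simple.** The system is $(1-\rho)/(s^2-1)$ and the model has unit gain. Here $S=1$, so $\lambda=\operatorname{sgn}\rho$ and $\Delta_{crit}=\ln(1/|\rho|)+o(1)$, whatever the gains. For $\rho=\pm0.2$ the leading term is $1.61$. The reported intervals are $1.8$ and $1.53$, with eigenvalues $+1$ and $-1$ respectively.

**Multi-link.** For any system with the pole pattern of § 4, a gain error gives $S=I$. The leading term of $\Delta_{crit}$ depends only on the fastest unstable pole and on $|\rho|$. The reported three-link intervals for $\rho=\pm0.1$ are $0.76$ and $0.74$, again with eigenvalues $+1$ and $-1$.

**Unmodelled negative damping.** Let the model be $\ddot y+y=u$ and the system be $\ddot y-\rho\dot y+y=u$, with $\rho>0$. Take

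$$x=(y,\dot y)^\top,\qquad k=(0\ \ 2),\qquad L=(2\ \ 0)^\top,\qquad H=(1\ \ 0).$$

All controller and observer poles are at $-1$, and $\tilde A=-\operatorname{diag}(0,1)$. With $V=W=I$ at $\rho=0$, (3.2) gives

$$M_c=-\tfrac12I,\qquad M_o=-\begin{pmatrix}1/2&0\\1&1/2\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

In the coordinate $z=x_1-\mathrm jx_2$, $a=1-\mathrm j/2$ and $b=-\mathrm j/2$, so $\operatorname{Im}(a\bar b)=1/2$. The intervals are therefore chaotic for every sufficiently small $\rho>0$. Any rate $\mu$ is achieved in (5.3), with $\eta$, $K$ and $\rho_0$ depending on $\mu$.

**Unstable oscillator.** Add $\hat\sigma I$ to both system matrices in the previous example, with $0<\hat\sigma\le0.01$. This leaves $S$ unchanged. A backward spiral meets the real axis within time $\pi$, so $z=1+\mathrm js\in\Gamma$ has $|z|\le e^{\pi\hat\sigma}$ and $|s|<0.26$. After multiplication by $|\hat p|^2$, the two moduli in (5.2) are

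$$\frac{\hat\sigma+1-s}{1+(1-s)^2}>0.47\qquad\text{and}\qquad\frac{|\hat\sigma-s|}{1+s^2}<0.27.$$

Theorem 2 applies with $\mu=1.7$, for small errors of either sign.

## 7 Conclusion

For generic small model error and distinct real unstable poles, the predicted limit cycle attracts almost every solution. In such models of standing, persistent irregularity cannot come from the event mechanism alone. For a complex pair satisfying the expansion condition, the same controller produces chaotic intervals, and reducing a non-zero error along the same direction does not remove the chaos.

The admissible size of the error has not been computed. The results do not cover noise, delay, large neglected dynamics, repeated unstable poles, or a complex pair accompanied by further unstable poles. The existence of a limiting distribution for the chaotic intervals also remains open.
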